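# Finite-Menu Pricing with Limited Stock as a Monotonic Bandit: Exact Regret Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $\tau T$ items offers prices from a finite menu to $T$ buyers, does not know the demand, and observes only purchases. This is the standard example of a bandit with a knapsack. To our knowledge, logarithmic regret against the optimal policy was known only at non-degenerate stock levels, and the optimal constant was open. We determine the optimal coefficient of $\log T$ for every $\tau$ and every strictly monotone demand curve without ties. The stock ratio acts as a threshold on the purchase probabilities, and the analysis centers on the arms adjacent to it. For regular demand the coefficient has a closed form. It vanishes when stock is scarce and non-degenerate, and the regret is then bounded. If scarcity is known in advance, the regret is bounded uniformly in the stock and the horizon, with no non-degeneracy assumption.

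## 1. Introduction

Airlines, hotels and ticket sellers choose among a few prices for a stock that cannot be replenished. Purchase probabilities are unknown, but they decrease with the price. A price that is too low exhausts the stock early, and one that is too high leaves it unsold.

Without a stock constraint, the theory of Lai and Robbins [2] and Graves and Lai [3] gives the exact asymptotic cost of learning on each instance. We ask for this cost when stock is limited. The question includes two simpler ones. Is logarithmic regret possible when the stock exactly matches the demand at one price? Can the bounded regret available to an informed seller be achieved without knowing the demand?

Our starting point is an observation of Varude, Chaudhary, Kaushik and Chaporkar [1]. In a monotonic bandit whose target is defined by a threshold, every confusing alternative must move an arm adjacent to that threshold. They do not consider resource constraints. Under regular demand and scarce stock, however, the two arms adjacent to the stock ratio are exactly the two that an optimal seller mixes. Sampling them is free, so no confusing alternative remains. We build both the lower bound and the algorithms around this fact.

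### 1.1 Related Work

Pricing with limited stock and unknown demand was studied by Besbes and Zeevi [4] and Babaioff et al. [5]; see [20] for recent work with continuous prices. For a finite menu, bandits with knapsacks [6] and Thompson sampling [7] give regret of order $\sqrt T$ up to logarithms.

Flajolet and Jaillet [8] and Li, Sun and Ye [9] obtain $O(\log T)$ regret under non-degeneracy conditions on the fluid linear program, without sharp constants. Sankararaman and Slivkins [10] obtain logarithmic regret against the best fixed distribution over arms when a single arm is optimal. Burnetas et al. [11] give sharp constants when resource consumption is known and deterministic. In pricing, consumption is the unknown quantity.

Bounded regret without non-degeneracy is known for the multi-secretary problem [12] and for finite-menu pricing with known demand [13]. It is also known for unknown distributions when each arrival's type is observed [14]. Our seller sees one bit per buyer.

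Without a stock constraint, our model is the rate-sampling problem of Combes et al. [15]. They give a linear program for monotone success probabilities and a two-neighbour formula under unimodality. Our constants for abundant stock take those forms. Bounded regret in structured bandits without resources is studied in [16].

We borrow three further tools. The benchmark is Myerson's virtual surplus [17]. Correcting an average of past actions by feedback goes back to stochastic approximation [18]. The pattern of estimating, testing and then committing follows Dong and Ma [19].

### 1.2 Our Contributions

1. **The exact constant at every stock level.** Theorem 1 gives a lower bound and Theorem 4 attains it. At degenerate stock levels the Graves–Lai program becomes a two-stage program, whose second stage requires only $\frac12\log T$ units of information.
2. **A closed form for regular demand.** Theorem 2 evaluates the constant in all regimes.
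3. **Bounded regret with unknown demand.** For regular demand and scarce, non-degenerate stock, our asymptotically optimal policy has regret $O(1)$, improving on $O(\log T)$. If scarcity is known, Theorem 3 gives $O(1)$ at degenerate levels too, improving on $\tilde O(\sqrt T)$.

## 2. Model and Objectives

There are $T$ buyers, $B$ items and prices $0<p_1<\dots<p_K\le1$. Arm $j$ posts $p_j$, sells with unknown probability $\mu_j$, and has mean revenue $r_j=p_j\mu_j$. An idle arm $K+1$ has $\mu_{K+1}=r_{K+1}=0$ and must be played once the stock is exhausted.

We represent the buyers by hidden independent uniform variables $U_t\in[0,1]$. In round $t$ the policy chooses an arm $j_t$ and observes the sale indicator $Y_t=\mathbf 1\{U_t\le\mu_{j_t}\}$. In asymptotic statements, $\tau\in(0,1)$ is fixed and known, and $B=\lfloor\tau T\rfloor$.

### 2.1 Monotonic Structure

We assume $1>\mu_1>\dots>\mu_K>0$. Let $f$ be the least concave nondecreasing function on $[0,1]$ with $f(\mu_j)\ge r_j$ for all $j\le K+1$. Its left derivative $\varphi$ is a nonincreasing step function with values in $[0,1]$. Put $g_j=f(\mu_j)-r_j$, and call arm $j$ *efficient* if $g_j=0$.

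An instance has *no ties* if every efficient arm is an endpoint of a maximal linear piece of $f$. This generic condition does not involve $\tau$. It makes $m=\arg\max_j r_j$ unique. We say that stock is *scarce* if $\tau<\mu_m$.

The arms on one linear piece form a *face*. A face is either a pair of consecutive efficient arms, with positive slope, or the singleton $\{m\}$, with slope zero. The face of slope $\lambda$ consists of the arms with zero gap
$$\Delta_j(\lambda)=\max_{i\le K+1}(r_i-\lambda\mu_i)-(r_j-\lambda\mu_j).$$

The seller knows that $\mu$ belongs to a class $\Theta$, which is one of the following.

- $\Theta_{\rm mon}$ contains all strictly decreasing vectors in $(0,1)^K$ without ties.
- $\Theta_{\rm reg}\subseteq\Theta_{\rm mon}$ contains the *regular* ones, for which $(r_j-r_{j+1})/(\mu_j-\mu_{j+1})$ is strictly increasing in $j$.

Both classes are open, and the faces are locally constant on them.

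Let $\lambda_+\ge\lambda_-$ be the left and right derivatives of $f$ at $\tau$, and let $A_+,A_-$ be the corresponding faces. The instance is *ordinary* if $\lambda_+=\lambda_-$. Otherwise it is *degenerate*: $\tau=\mu_a$ for an efficient arm $a$, and $A_+\cap A_-=\{a\}$.

### 2.2 Regret Definition

Let $\mathrm{OPT}$ be the expected sum of the $B$ largest values among $\varphi(U_1),\dots,\varphi(U_T)$, and define
$$R^\pi(T)=\mathrm{OPT}-\mathbb E\sum_{t\le T}r_{j_t}.$$
Lemma 1 and Theorem 3(a) show that $\mathrm{OPT}$ is within $O(1)$ of the revenue of the best policy that knows $\mu$. All our results therefore hold against that policy as well.

Let $U_{(B)}$ be the $B$-th smallest $U_t$, let $\Lambda=\varphi(U_{(B)})$, and let $Q=B-\sum_tY_t$ be the unsold stock. For $\lambda\in[0,1]$ put
$$\ell_t(\lambda)=g_{j_t}+(\varphi(U_t)-\lambda)^+-(\varphi(U_t)-\lambda)Y_t,\qquad Z(\lambda)=\sum_t\ell_t(\lambda)+\lambda Q .$$

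**Lemma 1 (Regret decomposition).** *Let $1\le B\le T$ and $Z=Z(\Lambda)$. Then $Z=\min_\lambda Z(\lambda)\in[0,2T]$ and $R^\pi(T)=\mathbb EZ$. For fixed $\lambda$, the losses $\ell_t(\lambda)$ at successive pulls of arm $j$ are i.i.d. in $[0,2]$ with mean $\Delta_j(\lambda)$. In particular, they vanish when $\Delta_j(\lambda)=0$.*

*Proof.* We have
$$Z(\lambda)=\Big[\lambda B+\sum_t(\varphi(U_t)-\lambda)^+\Big]-\sum_t\big(\varphi(U_t)Y_t-g_{j_t}\big).$$
The bracket is minimized at $\Lambda$, where it equals the sum of the $B$ largest $\varphi(U_t)$. Since $\int_0^{\mu_j}\varphi=r_j+g_j$, the last sum has the same mean as the revenue. Also $Z\le Z(0)\le2T$. The mean of $\ell_t(\lambda)$ follows from $\int_0^1(\varphi-\lambda)^+=\max_i(r_i-\lambda\mu_i)$. ∎

## 3. Asymptotic Lower Bound on Regret

A policy is *uniformly good* if its regret is $o(T^b)$ for every $b>0$ and every instance in $\Theta$. Let $I$ be the Bernoulli Kullback–Leibler divergence. For $c\in[0,\infty)^K$ and $\mathcal B\subseteq\Theta$, put
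$$H(c,\mathcal B)=\inf_{\nu\in\mathcal B}\sum_{j\le K}c_jI(\mu_j,\nu_j),\qquad\inf\emptyset=\infty .$$
For a face $A$ of $\mu$, the bad parameters are
$$\mathcal B(A)=\{\nu\in\Theta:\ \nu_j=\mu_j\text{ for }j\in A,\ A\text{ is not a face of }\nu\}.$$
In the ordinary case set $\alpha=1$ and $\mathcal B_0=\emptyset$. In the degenerate case set $\alpha=\frac12$ and
$$\mathcal B_0=\{\nu\in\Theta:\ \nu_a=\tau,\ a\text{ is not efficient for }\nu\}.$$
Define $C(\mu,\tau)$ as the value of the program
$$
\begin{aligned}
&\inf\ \tfrac12\,c^+\!\cdot\Delta(\lambda_+)+\tfrac12\,c^-\!\cdot\Delta(\lambda_-)\\
&\text{subject to}\quad 0\le c^0\le c^\pm,\qquad H(c^0,\mathcal B_0)\ge1,\qquad H(c^\pm,\mathcal B(A_\pm))\ge\alpha .
\end{aligned}\tag{1}
$$
It is finite because all bad parameters lie outside a neighbourhood of $\mu$.

**Theorem 1 (Lower bound for every stock level).** *Every uniformly good policy satisfies, for every $\mu\in\Theta$,*
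$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge C(\mu,\tau).$$

*Proof.* Work along a subsequence attaining the lower limit, which we may assume finite. Let $N_j$ count all pulls of arm $j$, and let $N^0_j$ count those in the first $T_0=\lceil T/\log T\rceil$ rounds. Put $\sigma=+$ if $U_{(B)}\le\tau$ and $\sigma=-$ otherwise. Then $\mathbb P(\Lambda=\lambda_\sigma)\to1$.

Along a further subsequence, $(N^0/\log T,N/\log T,\sigma)$ converges in law to some $(x^0,x,\sigma)$, where $x^0\le x$ have coordinates in $[0,\infty]$. By the central limit theorem and $T_0=o(T)$, the limiting sign is uniform and independent of $x^0$.

*Cost.* Fix $\epsilon>0$. Lemma 1 and the strong law give $Z\ge(1-\epsilon)\sum_jN_j\Delta_j(\Lambda)-O_P(1)$. By Fatou's lemma, with $0\cdot\infty=0$,
$$\liminf R^\pi(T)/\log T\ \ge\ \mathbb E\sum_jx_j\Delta_j(\lambda_\sigma).\tag{2}$$
Since $\mathbb EZ=O(\log T)$, arms outside $A_\sigma$ receive $O_P(\log T)$ pulls. Likewise, $Q=O_P(\log T)$ when $\lambda_\sigma>0$.

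*Change of measure.* Let $E$ be determined by the observations up to time $s\in\{T_0,T\}$, and suppose $\mathbb P_\nu(E)\le T^{-b+o(1)}$. Writing $N_j(s)$ for the pulls up to time $s$, we have
$$\mathbb P_\mu\Big(E,\ \sum_jN_j(s)I(\mu_j,\nu_j)\le(b-\epsilon)\log T\Big)\to0.\tag{3}$$
Indeed, on this event every arm with $\nu_j\ne\mu_j$ has $O(\log T)$ pulls. By the maximal form of the strong law, the log-likelihood ratio is then at most $(b-\epsilon/2)\log T$, outside an event of vanishing probability. The remaining probability is at most $T^{b-\epsilon/2}\mathbb P_\nu(E)\to0$.

*Face constraints.* Fix a sign, let $A$ be its face, and let $\nu\in\mathcal B(A)$. Put $L=T^\alpha/\log T$. Let $E$ be the event that every arm of $A$ is pulled at least $L$ times and, if $A$ is a singleton, that $Q\ge L$.

Under $\nu$, the variable $\Lambda$ is the slope of a face $A'\ne A$. Either some arm of $A$ has a positive gap at $\Lambda$, or $A$ is a singleton and $\Lambda>0$. There are finitely many slopes, so Hoeffding's inequality gives $Z=\Omega(L)$ on $E$, except with probability $e^{-\Omega(L)}$. Markov's inequality and uniform goodness yield $\mathbb P_\nu(E)\le T^{-\alpha+o(1)}$.

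Under $\mu$, the probability that the chosen sign occurs and $E$ fails tends to zero. To see this, let $S_i=\#\{t:U_t\le\mu_i\}$ for $i\in A$. Total sales differ from $S_i$ by at most $T-N_i$. Moreover $\mathbb P(|S_i-B|\ge2L)\to1$, because $L=o(T)$ always and $L=o(\sqrt T)$ when $\mu_i=\tau$. There are two cases.

- If $A$ is a pair, total sales are $B-O_P(\log T)$. Each arm must therefore leave at least $L$ pulls to the other.
- If $A=\{m\}$, then $S_m<B$ on the chosen sign, up to vanishing probability. As $T-N_m=O_P(\log T)$, we get $Q\ge L$.

By (3), $\sum_jx_jI(\mu_j,\nu_j)\ge\alpha$ almost surely on the chosen sign.

*Early constraint.* Suppose the instance is degenerate and $\nu\in\mathcal B_0$. Under $\nu$ each pull of $a$ loses at least a fixed positive amount. Hence $E=\{N^0_a\ge T_0/2\}$ has $\mathbb P_\nu(E)\le T^{-1+o(1)}$.

Under $\mu$, every arm $j\neq a$ has a positive gap for at least one sign. Independence and (2) give $\mathbb Ex^0_j<\infty$, so $\mathbb P_\mu(E)\to1$. By (3), $\sum_jx^0_jI(\mu_j,\nu_j)\ge1$ almost surely.

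*Conclusion.* Put $c^0_j=\mathbb Ex_j^0$ outside $A_+\cap A_-$, and $c_j^0=0$ on it. Put $c_j^\pm=\mathbb E[x_j\mid\sigma=\pm]$ outside $A_\pm$, and $c^\pm_j=c^0_j$ on it. Independence gives $c^0\le c^\pm$. The bad parameters do not move the arms whose coordinates we replaced, so taking expectations shows that this triple is feasible for (1). Its cost is at most the right side of (2). ∎

At a degenerate stock level, the seller must verify arm $a$ before learning whether demand will run above or below the stock. The resulting imbalance has order $\sqrt T$. The face used to correct it may therefore be wrong with probability about $T^{-1/2}$, which explains $\alpha=\frac12$.

We next make the constraints explicit. In the constructions below, ties can be removed by an arbitrarily small generic change of the coordinates that are not held fixed.

**Lemma 2 (Monotone demand).** *Let $\Theta=\Theta_{\rm mon}$, let the face $A$ of $\mu$ lie on the line $q\mapsto\eta+\lambda q$, and put $u_j=\eta/(p_j-\lambda)$. Then*
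$$H(c,\mathcal B(A))=\min_{j\notin A:\ p_j>\lambda+\eta}\ \sum_{i\le j}c_iI(\mu_i,\max\{\mu_i,u_j\}).$$
*The right side is also a lower bound on $\sum_ic_iI(\mu_i,\nu_i)$ for every weakly decreasing $\nu\in(0,1)^K$ that places an arm outside $A$ on or above this line.*

*Proof.* If $\eta=0$, then $A=\{K,K+1\}$ and $\lambda=p_K$, so no other arm can reach the line. Suppose $\eta>0$. If arm $j$ reaches it, then $p_j>\lambda+\eta$ and $\nu_i\ge u_j$ for all $i\le j$. This proves the second claim, and hence "$\ge$" in the first.

Conversely, replace $\mu_i$ by $\max\{\mu_i,u_j\}$ for all $i\le j$. An arm $i\in A$ with $i<j$ is unchanged, since $\mu_i=u_i>u_j$. Slightly raising the coordinates equal to $u_j$, in strictly decreasing order, gives a member of $\mathcal B(A)$. ∎

For regular demand the program can be solved. Write $I^a_j=I(\mu_j,r_a/p_j)$ and
$$G_\uparrow=\frac{r_m-r_{m+1}}{I^m_{m+1}},\qquad G_\downarrow=\frac{r_m-r_{m-1}}{I^m_{m-1}} .$$
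We set $G_\uparrow=0$ if $m=K$, and $G_\downarrow=0$ if $m=1$ or $p_{m-1}\le r_m$.

**Theorem 2 (Closed form for regular demand).** *For $\Theta=\Theta_{\rm reg}$,*
$$
C(\mu,\tau)=\begin{cases}
G_\uparrow+G_\downarrow,&\tau>\mu_m,\\[2pt]
\frac12G_\uparrow+\frac14G_\downarrow,&\tau=\mu_m,\\[4pt]
\displaystyle\min_{j\in J_a}\frac{r_a-r_j+\bar\lambda(\mu_j-\tau)}{I_j^a},&\tau=\mu_a,\ m<a<K,\\[8pt]
0,&\text{otherwise},
\end{cases}
$$
*where $\bar\lambda=(\lambda_++\lambda_-)/2$ and $J_a=\{a+1\}\cup\{j<a:r_j>r_a\}$.*

*Proof.* Under regular demand, revenues increase up to arm $m$ and then decrease. The efficient arms are $m,\dots,K+1$. Thus $\{j,j+1\}$ is a face exactly when $r_j>r_{j+1}$, a condition involving only those two arms. Consequently
$$\mathcal B(A)=\emptyset\quad\text{for every two-arm face }A.\tag{4}$$
Arm $K$ is always efficient, so the last case follows.

*Upper bounds.* Every $\nu\in\mathcal B(\{m\})$ has $p_j\nu_j>r_m$ for $j=m-1$ or $j=m+1$. Every $\nu\in\mathcal B_0$ has $p_{a+1}\nu_{a+1}>r_a>p_j\nu_j$ for all $j<a$. The following allocations are therefore feasible and have the stated costs. Here $e_j$ is a unit vector, and a term is omitted when the corresponding $G$ was set to zero.

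- For $\tau>\mu_m$: $c^0=0$ and $c^\pm=e_{m+1}/I^m_{m+1}+e_{m-1}/I^m_{m-1}$.
- For $\tau=\mu_m$: $c^0=c^+=e_{m+1}/I^m_{m+1}$ and $c^-=c^0+e_{m-1}/(2I^m_{m-1})$.
- For $\tau=\mu_a<\mu_m$: $c^0=c^\pm=e_j/I^a_j$, with the minimizing $j\in J_a$.

*Two alternatives.* Put $w_j=1/\mu_j$ and $s_j=(w_{j+1}-w_j)/(p_{j+1}-p_j)$. For $j<K$,
$$\frac{r_j-r_{j+1}}{\mu_j-\mu_{j+1}}=p_j-\frac{w_j}{s_j}=p_{j+1}-\frac{w_{j+1}}{s_j}.$$
Hence regularity is equivalent to strict convexity of $w_j$ in $p_j$.

For $m\le a<K$, let $d=w_{a+1}-p_{a+1}/r_a>0$ and define
$$1/\nu^\uparrow_j=\max\{w_j,p_j/r_a\}\quad(j\le a),\qquad 1/\nu^\uparrow_j=w_j-d\quad(j>a).$$
This sequence is increasing and convex. Its slope is $1/r_a$ between $a$ and $a+1$, at most that before, and larger afterwards. Adding a small positive multiple of $(p_j-p_a)(p_j-2)$ makes it strictly convex, fixes arm $a$, and makes arm $a+1$ more profitable than $a$. So $\nu^\uparrow$ is a limit of regular instances in which $a$ keeps its mean and is inefficient.

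For $j>a$,
$$I(\mu_j,\nu_j^\uparrow)=\int_0^d\frac{v\,dv}{w_j(w_j-v)(w_j-v-1)}\le I^a_{a+1}.$$
By concavity, also $\Delta_j(\lambda)\ge\Delta_{a+1}(\lambda)$ whenever $\Delta_a(\lambda)=0$. Among the arms above $a$, arm $a+1$ thus gives the most information per unit of regret. For $j<a$, the divergence is $I^a_j$ if $r_j>r_a$ and zero otherwise.

When $G_\downarrow>0$, define $\nu^\downarrow$ by multiplying the odds of every arm $j<m$ by $e^\theta$, with $\theta>0$ chosen so that $p_{m-1}\nu^\downarrow_{m-1}=r_m$. This shrinks the slopes $s_j$ for $j<m-1$ and raises $s_{m-1}$ to $1/r_m$, which is below $s_m$ if $m<K$. Convexity is preserved, and slightly increasing $\theta$ gives a member of $\mathcal B(\{m\})$. For $j<m$,
$$I(\mu_j,\nu^\downarrow_j)=\log(1-\mu_j+\mu_je^\theta)-\theta\mu_j .$$
This is concave in $\mu_j$ and vanishes at zero, so its ratio to $\mu_j$ decreases with $\mu_j$. The gap $\Delta_j(0)$ is convex in $\mu_j$ and vanishes at $\mu_m$, so its ratio to $\mu_j$ increases. Among the arms below $m$, arm $m-1$ thus gives the most information per unit of regret.

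*Lower bounds.* By continuity, the constraints of (1) apply to these limits.

- If $\tau>\mu_m$, take $a=m$. Every feasible $c^\pm$ pays at least $G_\uparrow$ on arms above $m$ and $G_\downarrow$ on arms below $m$.
- If $\tau=\mu_m$, the vector $c^-$ meets the constraint for $\nu^\uparrow$ at level $1$, because $c^-\ge c^0$. It meets that for $\nu^\downarrow$ at level $\frac12$. Its weight in the objective is $\frac12$.
- If $\tau=\mu_a<\mu_m$, the objective is at least $c^0\cdot\Delta(\bar\lambda)$, and the constraint for $\nu^\uparrow$ gives the stated minimum. ∎

Equation (4) is the localization principle of [1] in our setting. It suggests that scarce stock should allow bounded regret, which we now prove.

## 4. Algorithms

We give two algorithms. Adjacent-Arm Tracking (AAT) sells the stock using, in all but a bounded expected number of rounds, the two arms that are adjacent to the stock ratio in hindsight. Certify-then-Track (CTT) performs the exploration prescribed by (1) and then calls AAT.

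**Algorithm 1: Adjacent-Arm Tracking (AAT)**

*Input:* a sub-menu, relabelled $1,\dots,K$ with idle arm $K+1$; a horizon $T$; a stock $B$.

Set $\beta=B/T$, $X=\{1,\frac43,\frac53,\dots,K+1\}$, $L_t=1+\min\{t,T-t\}^{2/3}$, $D_0=0$ and $z_0=1$. For $t=1,\dots,T$:

1. Let $x_t$ be a point of $X$ nearest to $y_{t-1}=z_{t-1}+D_{t-1}/L_{t-1}$.
2. Draw $V_t$ uniformly from $[0,1)$. Play arm $\lceil x_t-V_t\rceil$, or idle if the stock is exhausted.
3. Set $D_t=D_{t-1}+Y_t-\beta$.
4. Let $z_t$ be the average of the integers nearest to $x_1,\dots,x_t$.

Let $A^*$ consist of the arms of the sub-menu, idle arm included, whose means are nearest to $U_{(B)}$ on either side. It is a singleton if $U_{(B)}$ exceeds all these means.

**Theorem 3 (Uniformly bounded regret).** *Let $\mu\in\Theta_{\rm mon}$ and $\gamma=\min_{j\le K}(\mu_j-\mu_{j+1})$. There is an absolute constant $\kappa$ such that, for every sub-menu and all $1\le B\le T$,*
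$$R^{\rm AAT}(T)\le\kappa K^6\gamma^{-3}+2T\,\mathbb P(A^*\text{ is not a face of }\mu).$$
*In particular:*

*(a) On the sub-menu of efficient arms, the regret is at most $\kappa K^6\gamma^{-3}$.*

*(b) If $\mu$ is regular and $B/T<\mu_m$, then AAT on the full menu, which uses no knowledge of $\mu$, has regret at most $\kappa K^6\gamma^{-3}+(\mu_m-B/T)^{-2}$.*

*Proof.* Passing to a sub-menu cannot increase $K$ or decrease $\gamma$. We first run AAT without stopping at stock-out. All implicit constants in this proof are absolute.

*Noise.* For $x\in X$, let $Y_t(x)=\mathbf 1\{U_t\le\mu_{\lceil x-V_t\rceil}\}$. This is nonincreasing in $x$ and i.i.d. in $t$. Put
$$\bar\mu(x)=\frac1T\sum_{t\le T}Y_t(x),\qquad W=\max_{x,t}\Big(\Big|\sum_{u\le t}Y_u(x)-t\bar\mu(x)\Big|-\frac{L_t}{12}\Big)^+ .$$
The expression inside the absolute value is a centered weighted sum whose squared weights total at most $n=\min\{t,T-t\}$. By Hoeffding's inequality, the corresponding positive part exceeds $v$ with probability at most $2\exp(-n^{1/3}/72-2v^2/n)$. Integrating in $v$ and summing over $t$ and $x$ gives $\mathbb EW^2=O(K)$.

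Except with probability $2(3K+1)e^{-T\gamma^2/72}$, each $\bar\mu(x)$ is within $\gamma/12$ of its mean. The exception costs $O(K/\gamma^2)$ regret, and we exclude it. Consecutive values of $\bar\mu$ then differ by at least $\gamma/6$.

*A pathwise inequality.* Call time $t$ a *violation* for $x$ if either

- $\bar\mu(x)<\beta$ and $y_t\ge x+\frac16$, or
- $\bar\mu(x)\ge\beta$ and $y_t\le x-\frac16$.

Put $b_t=L_t(z_t-x)$, so that $D_t+b_t=L_t(y_t-x)$. We claim that every violation $t\ge1$ has some $s<t$ with
$$\frac{L_t}{12}\le K+2+2W+|b_t-b_s|-(t-s)\,|\bar\mu(x)-\beta| .\tag{5}$$
Consider the first kind; the second is symmetric. Let $s$ be the last earlier time with $y_s\le x-\frac16$, or $s=0$ if there is none. Then
$$(D_t+b_t)-(D_s+b_s)\ge(L_s+L_t)/6-K-1 .$$
In rounds $u=s+2,\dots,t$ we have $x_u\ge x$, and hence $Y_u\le Y_u(x)$. Therefore
$$D_t-D_s\le1+(t-s)(\bar\mu(x)-\beta)+(L_s+L_t)/12+2W .$$
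These two inequalities give (5).

*Points far from the threshold.* We have $|z_t-z_s|\le K(t-s)/t$, $L_t\le2t^{2/3}$ and $|L_t-L_s|\le(t-s)^{2/3}$. It follows that $|b_t-b_s|\le3K(t-s)^{2/3}$. If $|\bar\mu(x)-\beta|\ge\gamma/12$, maximizing (5) over $t-s$ shows that every violation for $x$ has
$$L_t\le\rho_1,\qquad\text{where }\rho_1=O(W+K^3/\gamma^2).$$
At most $M_1=4\rho_1^{3/2}$ times satisfy this inequality.

*An arm close to the threshold.* Suppose $x$ is an integer with $|\bar\mu(x)-\beta|<\gamma/12$. Its neighbours $x\pm\frac13$, when they belong to $X$, are far from the threshold and on opposite sides of it. So all but $M_1$ of the $x_t$ lie in $[x-\frac13,x+\frac13]$ and round to $x$. Hence
$$|z_t-x|\le K\min\{1,M_1/t\},\qquad |b_t|\le2KM_1^{2/3}.$$
Dropping the last term of (5), we find that every violation for $x$ has $L_t\le\rho_2$, where $\rho_2=O(K\rho_1)$. Taking $\rho_2\ge K\rho_1$, this bound holds for every integer $x\in X$, close to the threshold or not.

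*Regret.* Let $k$ be the number of arms $j$ with $\bar\mu(j)\ge\beta$. Then $A^*=\{k,k+1\}\setminus\{0\}$. Whenever $L_t>\rho_2$ we have $y_t<k+\frac76$, and also $y_t>k-\frac16$ if $k\ge1$. The next arm played therefore belongs to $A^*$. This leaves $M=O(\rho_2^{3/2})$ exceptional rounds.

At the last time with $L_t>\rho_2$, we have $L_t\le\rho_2+1$, and $O(M)$ rounds remain. Since $D_t=L_t(y_t-z_t)$, we get $D_T\le O(M)$, and $|D_T|=O(M)$ if $k\ge1$. If there is no such time, then $T=O(M)$ and the same bounds hold.

Now restore the stock constraint. It cancels $D_T^+$ sales and leaves $Q=(-D_T)^+$. If $A^*$ is a face, its slope is $\Lambda$, and $\Lambda=0$ when $k=0$. In Lemma 1, only exceptional rounds, cancelled sales and $\Lambda Q$ then contribute, so $Z=O(M)$. Otherwise $Z\le2T$. The main bound follows from $\mathbb EM=O(K^6\gamma^{-3})$.

In (a), $A^*$ is always a face. In (b), it is a face unless $U_{(B)}>\mu_m$. That event has probability at most $e^{-2T(\mu_m-\beta)^2}$, and $2Te^{-2T(\mu_m-\beta)^2}\le(\mu_m-\beta)^{-2}$. ∎

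Part (b) covers degenerate stock levels, where Theorem 2 can give a positive constant. The two results are consistent because AAT on the full menu is not uniformly good: it lowers the price too far when stock is abundant. At those levels, the logarithmic regret is entirely the cost of verifying that stock is scarce.

We now remove the assumption that scarcity is known. Set
$$h=\log T,\quad n_1=\lceil\sqrt h\rceil,\quad n_2=\lceil h^2\rceil,\quad\varepsilon=h^{-1/10},\quad T'=\lceil h^2\sqrt T\rceil .$$
CTT uses three operations.

- To *commit* to a set of arms, run AAT on that set with the remaining buyers and stock.
- To *fall back*, pull every arm $n_2$ times and commit to the empirically efficient arms.
- To *check* $c$ against an estimate $\hat\mu$, extend a reserved sample of each arm $j$ to $n_1+\lceil c_jh\rceil$ pulls. Fall back unless every sample mean is within $2\varepsilon$ of $\hat\mu_j$.

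Given $\hat\mu$, a declared regime and declared faces $\hat A_\pm$, the *empirical program* is (1) with four changes.

1. Gaps are computed from $\hat\mu$ at the slopes of $\hat A_\pm$.
2. All coordinates are at most $h^{1/20}$. In the ordinary case, $c^0=0$ and $c^+=c^-$.
3. The set $\mathcal B(A_\pm)$ is replaced by the set $\mathcal N_\pm$ of all $\nu\in\Theta$ for which $\hat A_\pm$ is not a face. In the ordinary case, $\mathcal N_\pm$ also contains those $\nu$ for which $\tau$ is not interior to that face's linear piece.
4. The constraints must hold with $\mu$ in $H$ replaced by every $\mu'\in[0,1]^K$ satisfying $\|\mu'-\hat\mu\|_\infty\le2\varepsilon$.

**Algorithm 2: Certify-then-Track (CTT)**

1. *Walk (only for $\Theta_{\rm reg}$).*
   - Start at $i=1$ and repeat the following $n_1$ times. Pull arms $i$ and $i+1$. Decrease $i$ by one if $i>1$ and the running mean of arm $i$ is below $\tau$. Otherwise, increase $i$ by one if the running mean of arm $i+1$ is above $\tau$.
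   - Test the final pair with $n_1$ fresh pulls of each arm. If it passes, test again with $n_2$. A test passes if its estimates satisfy $\tilde\mu_{i+1}+\varepsilon<\tau<\tilde\mu_i-\varepsilon$ and $\tilde r_i>\tilde r_{i+1}+2\varepsilon$.
   - If both tests pass, commit to $\{i,i+1\}$.
2. *Pilot.*
   - Compute $\hat\mu$ from $n_1$ fresh pulls of every arm. Fall back if $\hat\mu\notin\Theta$.
   - If an efficient arm $a$ of $\hat\mu$ has $|\hat\mu_a-\tau|\le\varepsilon$, declare the instance degenerate, with the faces $\hat A_\pm$ that meet at $a$. Otherwise declare it ordinary, with the face at $\tau$.
   - Solve the empirical program to within $\varepsilon$. Fall back if it is infeasible.
3. *Ordinary case.* Check $c^+$, then commit to $\hat A_+$.
4. *Degenerate case, first stage.* Pull $a$ another $n_2$ times, and fall back unless their mean is within $\varepsilon$ of $\tau$. Check $c^0$. Then *hold*: play $a$ until $T'$ buyers remain.
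5. *Degenerate case, second stage.* Let $B'$ be the remaining stock. Fall back if $|B'-\tau T'|<T^{1/3}$. Otherwise put $\sigma=+$ if $B'<\tau T'$ and $\sigma=-$ if not. Check $c^\sigma$, then commit to $\hat A_\sigma$.

The walk is the local search of [1] with empirical means in place of confidence bounds. Before analysing CTT, we show that the empirical program has nearly optimal feasible points.

**Lemma 3 (Robust feasibility).** *Fix $\mu\in\Theta$ and $\xi>0$. There is a triple of cost at most $C(\mu,\tau)+\xi$ in (1) that is feasible for the empirical program whenever $T$ is large and $\|\hat\mu-\mu\|_\infty\le\varepsilon$.*

*Proof.* For large $T$, such a pilot declares the correct regime and faces. For $\Theta_{\rm mon}$, start from a nearly optimal triple. For $\Theta_{\rm reg}$, start from the optimal triple in the proof of Theorem 2, which is zero in its last case.

Replace each vector $c$ by $(1+\zeta)c+\zeta\mathbf 1$, with $\zeta>0$ small. Then add a constant $M$ to the coordinates of $c^\pm$ in $A_\pm$, which costs nothing. We claim that, for some $M$, the constraints hold for all $\mu'$ in a neighbourhood of $\mu$.

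Suppose a face constraint fails along sequences $M\to\infty$, $\mu^n\to\mu$ and $\nu^n\in\mathcal N_\pm$. Write $A$ for the face and $c$ for its original vector. All weights are at least $\zeta$, so a subsequence of $\nu^n$ converges to some $\nu\in(0,1)^K$. This limit agrees with $\mu$ on $A$ and satisfies
$$\sum_jc_jI(\mu_j,\nu_j)\le\alpha/(1+\zeta).\tag{6}$$
For large $n$, $A$ is not a face of $\nu^n$. In the ordinary case this uses the convergence of the means on $A$, which would otherwise keep $\tau$ interior to its piece. So $\nu$ places an arm outside $A$ on or above the line of $A$.

For $\Theta_{\rm mon}$, Lemma 2 contradicts (6). For $\Theta_{\rm reg}$, a pair remains a face when its own means change slightly, so $A=\{m\}$. Then $p_j\nu_j\ge r_m$ for some $j\in\{m-1,m+1\}$. Since $c_jI^m_j\ge\alpha$, this also contradicts (6).

For $\mathcal B_0$, the same compactness argument gives a limit of members of $\mathcal B_0$ with $\sum_jc^0_jI(\mu_j,\nu_j)<1$. This is impossible by continuity. ∎

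**Theorem 4 (Asymptotic optimality).** *For either class $\Theta$, every $\tau\in(0,1)$ and every $\mu\in\Theta$,*
$$\lim_{T\to\infty}\frac{R^{\rm CTT}(T)}{\log T}=C(\mu,\tau).$$
*If $\Theta=\Theta_{\rm reg}$, $\tau<\mu_m$ and $\tau\notin\{\mu_1,\dots,\mu_K\}$, then $R^{\rm CTT}(T)=O(1)$.*

*Proof.* It suffices to prove the upper bounds, since they make CTT uniformly good and Theorem 1 then applies. Constants may depend on the instance, and $T$ is large. As $Z\le2T$, we ignore events of probability $o(1/T)$.

Every run ends with one call to AAT. Let $\Lambda'$ and $Z'$ be the quantities of Lemma 1 for that call. Then
$$Z\le Z(\Lambda')=Z'+\sum_{t\text{ before the call}}\ell_t(\Lambda').\tag{7}$$
Apart from the hold, the sum has $O(h^2)$ terms, which we call sampling rounds.

Call a sample mean *accurate* if its error is at most $\varepsilon$. We may assume that all means of $n_2$ pulls are accurate. Draw the reserved samples in advance. The first test of step 1, the pilot, and the reserved samples at the sizes given by $c^0,c^+,c^-$ are all accurate except with probability at most $\delta=O(e^{-h^{0.3}})$. Note that $\delta$ times any power of $h$ tends to zero.

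*Wrong decisions.* Condition on the pilot. Suppose the true $\mu$ belongs to a set against which the empirical program constrains $c$ at level $b$. By Chernoff's bound, the check of $c$ passes with probability at most
$$\prod_j\exp\Big(-c_jh\inf_{|x-\hat\mu_j|\le2\varepsilon}I(x,\mu_j)\Big)\le T^{-b}.$$
This situation requires an inaccurate pilot. We apply the bound three times.

- A commitment in step 3 with $\mu\in\mathcal N_+$ has probability at most $\delta/T$ and can be ignored.
- The test of $a$ in step 4 passes only if $\mu_a=\tau$. Holding an inefficient arm thus requires $\mu\in\mathcal B_0$. This also has probability at most $\delta/T$.
- A commitment in step 5 to a set that is not a face has probability at most $2\delta/\sqrt T$. Since $Z'\le2T'$, its contribution to $\mathbb EZ'$ is $o(1)$.

In step 1, an accurate test can pass only for a face whose piece contains $\tau$ in its interior.

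*The hold and the final call.* By Hoeffding's inequality, we may assume that a hold ends with $|B'-\tau T'|\le h\sqrt T=o(T')$, and hence that $\Lambda'\in\{\lambda_+,\lambda_-\}$. Arm $a$ has zero gap at both slopes, so the hold contributes nothing to (7).

After a correct commitment, the remaining stock ratio lies inside the piece of the chosen face. Its distance from the endpoints is at least a constant in steps 1 and 3, and at least $T^{1/3}/(2T')$ in step 5. By Hoeffding's inequality, except with probability $o(1/T)$, $A^*$ is that face and $\Lambda'$ is its slope. A fallback identifies the efficient arms correctly. Theorem 3 therefore gives $\mathbb EZ'=O(1)$, and only the sampling rounds remain.

*The bounded case.* Suppose $\Theta=\Theta_{\rm reg}$ and the instance is scarce and ordinary. Let $N$ be the largest sample size at which the running mean of some arm in the walk fails to lie strictly on the correct side of $\tau$, with $N=0$ if there is none. This variable has an exponential tail.

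At most $(K+1)N$ steps involve an arm sampled at most $N$ times. Every other step moves toward the pair adjacent to $\tau$, or stays there permanently. The walk is thus absorbed within $K+2(K+1)N$ steps.

Except with probability $O(\delta)+e^{-\Omega(n_1)}$, CTT then commits in step 1, and only the pulls before absorption have positive loss. The sampling rounds cost $O(\mathbb EN+1)+o(1)=O(1)$.

*All other cases.* If the samples are accurate, steps 1 and 2 take $O(n_1)$ rounds and all checks pass. Inaccurate samples add $O(\delta h^2)=o(1)$ to the cost of the sampling rounds.

The estimated gaps have error $O(\varepsilon)$. By Lemma 3, the computed triple therefore has true cost at most $C(\mu,\tau)+\xi+O(\varepsilon h^{1/20})$.

In the ordinary case, the reserved samples have expected loss $h\,c^+\cdot\Delta(\lambda_+)+O(n_1)$. In the degenerate case, the extra pulls of $a$ are free, and step 5 falls back for a small imbalance with probability $O(T^{-1/6})$. Given the rounds before the hold, each sign has probability $\frac12+o(1)$ by the central limit theorem. Since $\Lambda'=\lambda_\sigma$, the reserved samples have expected loss at most
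$$\big(\tfrac12+o(1)\big)\,h\,\big[c^+\!\cdot\Delta(\lambda_+)+c^-\!\cdot\Delta(\lambda_-)\big]+O(n_1).$$
In both cases $R^{\rm CTT}(T)\le(C(\mu,\tau)+\xi+o(1))\log T$. Letting $\xi\to0$ completes the proof. ∎

## 5. Numerical Illustration

We evaluate the formulas on one instance; no simulation is involved. Let buyers' values be uniform on $[0,1]$ and let the menu be $(0.3,0.5,0.7,0.9)$. Then $\mu=(0.7,0.5,0.3,0.1)$, $m=2$, $G_\uparrow\approx5.48$ and $G_\downarrow\approx0.74$.

| Stock ratio | Optimal regret over $\Theta_{\rm reg}$ |
|---|---|
| $\tau>0.5$ | $\approx6.21\log T$ |
| $\tau=0.5$ | $\approx2.92\log T$ |
| $\tau=0.3$ | $\approx0.67\log T$ |
| $\tau=0.1$ | $o(\log T)$ |
| every other $\tau<0.5$ | $O(1)$ |

Knowing that demand is regular matters. For $0.3<\tau<0.5$, a seller who knows only monotonicity must rule out the highest price, and Lemma 2 gives optimal regret of about $1.74\log T$.

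## 6. Limitations

We treat one product, a fixed finite menu and demand without ties. Theorem 4 is asymptotic for a fixed instance, and its error terms are not uniform as $\tau$ approaches a degenerate level. Theorem 3 is uniform, but its dependence on $K$ and $\gamma$ has not been optimized. In a few boundary cases where the constant vanishes, such as $\tau=\mu_K<\mu_m$ under regular demand, we prove only $o(\log T)$ regret for CTT. We do not study the running time of the empirical program.

## 7. Conclusion

Treating the stock ratio as the threshold of a monotonic bandit yields the exact asymptotic cost of learning in finite-menu pricing with limited stock. Degenerate stock levels change the constant through a two-stage exploration problem, but the regret remains at most logarithmic. Under regular demand and scarce, non-degenerate stock, the arms adjacent to the threshold both earn the optimal revenue and certify it, so the total cost of learning is bounded.
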